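\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\ME}{\mathrm{ME}}
\newcommand{\PME}{\mathrm{PME}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ketbra}[2]{\lvert #1\rangle\langle #2\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ta}{\widetilde{\alpha}}

\title{On the uncomputability of the entanglement-assisted zero-error capacity of quantum channels}
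\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When a vanishing error is tolerated, the entanglement-assisted capacity of a quantum channel is the value of a convex optimisation problem. We prove that when no error is tolerated, it is uncomputable. The result concerns the asymptotic capacity, with arbitrary block codes and arbitrary finite-dimensional entanglement. It holds for measurement channels with rational entries, the input dimension $D$ being part of the instance, and for every computable additive error that is $o(\log D)$. Earlier undecidability results for this task concerned a single use of the channel. Our reduction starts from $\textsf{MIP}^*=\textsf{RE}$, and its main ingredient is a new converse bound that turns a dimension-free trace inequality into a bound on zero-error codes of every length. The case of channels with classical input remains open.
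\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Shared entanglement simplifies the theory of quantum channels. The unassisted classical and quantum capacities are given by limits over many channel uses. By contrast, Bennett, Shor, Smolin and Thapliyal \cite{BSST02} showed that the entanglement-assisted capacity $C_E(\Phi)$ is the maximum of a concave function of one input state. It can therefore be computed to any precision.

One may hope for a similar simplification in zero-error communication, where the receiver must recover the message with certainty \cite{Sha56}. Entanglement helps with this task even over classical channels \cite{CLMW10,LMM+12}. Let $C^{(1)}_{0,E}(\Phi)$ be the number of bits that one use of $\Phi$ can carry without error when the parties may share any finite-dimensional state. The \emph{entanglement-assisted zero-error capacity} is the optimal rate
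\[
C_{0,E}(\Phi)=\lim_{n\to\infty}\frac1n\,C^{(1)}_{0,E}(\Phi^{\otimes n}).
\]
It is bounded above by the logarithm of the Lov\'asz number for classical channels \cite{Lov79,Bei10,DSW13}, and by a quantum version of this semidefinite program in general \cite{DSW13}. Wang and Duan \cite{WD18} showed that the latter bound is not always attained. Their result left room for a better formula.

\begin{question}\label{q:main}
Can $C_{0,E}(\Phi)$ be computed, or at least approximated, from a description of $\Phi$?
\end{question}

Bhattacharyya, Mehta and Zhao \cite{BMZ26} gave evidence for a negative answer. They proved that the threshold problem is \textsf{RE}-hard for a one-shot quantity $C^{(1)}_{0,\PME}$, in which the shared state is maximally entangled and the sender measures projectively. Work of Man\v{c}inska \cite{Man26} allows both restrictions to be removed, as observed by Douglas and Mghirbi \cite[Section~16.7]{DM26}, who record the asymptotic question as open. One-shot results do not settle it, because regularisation can make a hard quantity easy. For example, optimal one-shot coding for a classical channel is a hard combinatorial problem, while the ordinary capacity of that channel is a convex program.

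\subsection{Main results}

We answer Question~\ref{q:main} in the negative. A \emph{measurement channel} measures its quantum input and outputs the classical result. We call it \emph{rational} if its POVM elements have entries in $\mathbb{Q}(i)$.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Given a Turing machine and a positive integer $c$, one can compute a rational measurement channel $\Phi$ and an integer $t$ with the following properties.
\begin{enumerate}
\item If the machine halts, then $C_{0,E}(\Phi)=\log t$. This rate is attained with one use of $\Phi$ and a maximally entangled state.
\item If the machine does not halt, then $C_{0,E}(\Phi)\le\log t-c$.
\end{enumerate}
\end{theorem}

The input dimension $D$ of $\Phi$ depends on the machine. The constant $c$ can be replaced by any computable function of $D$ that is $o(\log D)$. For comparison, the capacity always lies between $0$ and $2\log D$.

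It follows that $C_{0,E}$ is uncomputable. So are its variant with maximally entangled states and the entanglement-assisted zero-error quantum capacity (Corollary~\ref{cor:RE}). Moreover, no computable hierarchy of upper bounds, semidefinite or otherwise, comes within a constant of $C_{0,E}$ on all rational measurement channels (Corollary~\ref{cor:bounds}).

\subsection{Technical contributions and proof ideas}

\paragraph{The obstacle.}
As in \cite{BMZ26}, we start from the nonlocal games of $\textsf{MIP}^*=\textsf{RE}$ \cite{JNV+21}. A perfect strategy gives a code for one use of a channel. The difficulty is the converse. Two codewords of a block code can be distinguished by a single coordinate, so no particular coordinate has to obey the rules of the game. Nor can we use an argument that tolerates small errors: such an argument would also bound $C_E$, which is computable. The proof has to exploit exact orthogonality, and it has to do so at every block length.

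\paragraph{A channel that checks linear relations.}
We express the game as a system of linear relations between operators. Perfect strategies give solutions consisting of projections. The channel input has a large data register and a smaller check register. The data is protected if the state of the check register, taken jointly with everything the sender discards, satisfies the relations. The check register is also divided into blocks, and the receiver learns the block label.

The relations force this label to be uniformly random. The sender can still use it by adding a message to a random shift held coherently by both parties. To do so, she must be able to turn the same part of the shared state into the state required by any one of the blocks, without leaving a record of the block. This works for a solution by projections, since all the required states are then maximally entangled and have the same dimension. For other positive solutions, the Schmidt coefficients vary from block to block.

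\paragraph{Counting with square roots.}
We detect this variation with the functional $\nu(x)=\Tr\sqrt{x_+}$, where $x_+$ is the positive part of $x$. It is subadditive, and for positive operators it is nearly additive only when they are nearly orthogonal. We show that a game of value at most $1/2$ yields a strict inequality for $\nu$, with penalty terms for violated relations (Theorem~\ref{thm:ineq}). The inequality holds for all Hermitian operators in all dimensions. It can therefore be applied to a block code one coordinate at a time.

\paragraph{Controlling the penalty terms.}
It remains to bound the violations in an arbitrary code, whatever the Schmidt coefficients of the shared state. This is the purpose of Lemma~\ref{lem:packing}. We assign to each message an operator whose trace measures its violations. These operators need not be normal, but the zero-error condition makes the product of any two of them vanish. Their eigenvalues therefore survive in any signed sum, whereas random signs make the trace norm of the sum small. For a data register of dimension $k$, this saves a factor $k^{1/4}$ for each penalised coordinate. The result is a converse bound for every block length (Theorem~\ref{thm:converse}).

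\subsection{Parallel developments in undecidability}

Xiao \cite{Xia26} recently proved that the unassisted quantum capacity with vanishing error is uncomputable. His proof encodes finite permutation actions in the regularised coherent information. The corresponding entropic quantity with entanglement assistance is additive, so the hardness in our setting must come from the zero-error requirement.

On the zero-error side, Li and Zuiddam \cite{LZ21} described entanglement-assisted capacities by means of asymptotic spectra. Mghirbi and Douglas \cite{MD26} found a continuum of points in the entanglement-assisted spectrum of graphs. The recent preprint \cite{Sep26} separates the capacity from the Lov\'asz bound for classical channels. For quantum channels, Corollary~\ref{cor:bounds} shows that no effectively enumerable family of computable bounds can determine the capacity.

\subsection{Discussion and outlook}

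\paragraph{Scope of the result.}
Our channels have classical output but quantum input, and the check register uses this in an essential way. We do not settle the computability of $C_{0,E}$ for classical or classical-to-quantum channels, nor that of the regularisation of $C^{(1)}_{0,\PME}$. We also leave open channels of fixed dimension, and approximation of the rate within a constant factor. As in \cite{BMZ26}, shared states have finite but unbounded dimension. The converse uses this assumption when it divides by $\Tr\sqrt\omega$, where $\omega$ is the receiver's marginal.

\paragraph{Comparison with prior works.}
The plan of reducing synchronous games to zero-error coding is that of \cite{BMZ26}, although our channels are different. Describing strategies by overlapping resolutions of the identity is standard in the study of contextuality \cite{AFLS15}. The obstruction to coherently exchanging states with different Schmidt coefficients is familiar from entanglement spread \cite{HW03} and from the game of Leung, Toner and Watrous \cite{LTW13}. Embezzlement \cite{vDH03} circumvents it approximately. The use of non-positive matrices in zero-error converses goes back to Haemers \cite{Hae79}. Our passage to measurement channels adapts a device from \cite{Dua09,DSW13}, in which a maximally entangled pair neutralises traceless errors. Our contributions are the checked operator systems, the converse bound for them, and the trace inequality that links them to games.

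\subsection{Outline}
Section~\ref{sec:prelims} collects definitions and the results that we quote. Section~\ref{sec:converse} introduces checked operator systems and proves the converse bound. Section~\ref{sec:games} derives the trace inequality from a game. Section~\ref{sec:main} constructs the channels and proves the main theorem.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
All Hilbert spaces are finite-dimensional, logarithms are binary, $\N=\{1,2,\dots\}$, and $[n]=\{1,\dots,n\}$. We write $M_d$ for the complex $d\times d$ matrices and $\Delta_d$ for the diagonal ones. A matrix is \emph{rational} if its entries lie in $\mathbb{Q}(i)$. For an operator $Y$ and $p>0$, put $|Y|=(Y^\dagger Y)^{1/2}$ and $\norm{Y}_p=(\Tr|Y|^p)^{1/p}$. A \emph{contraction} has operator norm at most one.

\subsection{Zero-error capacities and operator systems}

\begin{definition}[Entanglement-assisted zero-error capacity]
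An \emph{$N$-message code} for a channel $\Phi$ with input $A$ consists of a pure state $\psi$ on registers $A_0B_0$ and channels $\mc E_1,\dots,\mc E_N$ from $A_0$ to $A$, such that the states $(\Phi\circ\mc E_m\otimes\mathrm{id}_{B_0})(\psi)$ have pairwise orthogonal supports. We write $C^{(1)}_{0,E}(\Phi)$ for the largest possible value of $\log N$, and $C^{(1)}_{0,\ME}(\Phi)$ for the largest value when $\psi$ is maximally entangled. The asymptotic capacity is
\[
C_{0,E}(\Phi)=\lim_{n\to\infty}\frac1nC^{(1)}_{0,E}(\Phi^{\otimes n})=\sup_n\frac1nC^{(1)}_{0,E}(\Phi^{\otimes n}),
\]
and $C_{0,\ME}(\Phi)$ is defined in the same way.
\end{definition}

The limit equals the supremum because a product of codes is a code. By teleportation and superdense coding, the entanglement-assisted zero-error quantum capacity is $Q_{0,E}=\frac12C_{0,E}$ \cite{DSW13}.

An \emph{operator system} is a subspace of $M_d$ that contains $I$ and is closed under adjoints. A channel with Kraus operators $K_i$ has the operator system $S_\Phi=\spn\{K_i^\dagger K_j\}$, and $S_{\Phi^{\otimes n}}=S_\Phi^{\otimes n}$.

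\begin{definition}\label{def:code}
Let $S\subseteq M_d$ be an operator system. An \emph{$S$-code of size $N$} is a family of operators $X_{m,a}:\mc F\to\mc K$, for $m\in[N]$ and $a\in[d]$, together with a nonzero operator $\omega\geq0$ on $\mc K$, such that
\begin{align}
\sum_aX_{m,a}X_{m,a}^\dagger&=\omega&&\text{for all }m,\label{eq:marginal}\\
\sum_{a,a'}s_{aa'}X_{m,a}^\dagger X_{m',a'}&=0&&\text{for all }s\in S\text{ and }m\neq m'.\label{eq:orth}
\end{align}
The code is \emph{flat} if $\omega$ is a multiple of $I$. We write $\ta(S)$ for the largest size of an $S$-code.
\end{definition}

The next lemma is a form of the characterisation in \cite{DSW13}.

\begin{lemma}\label{lem:codes}
We have $C^{(1)}_{0,E}(\Phi)=\log\ta(S_\Phi)$. If there is a flat $S_\Phi$-code of size $N$, then $C^{(1)}_{0,\ME}(\Phi)\geq\log N$.
\end{lemma}

\begin{proof}
Given a code for $\Phi$, dilate the encodings to isometries with a common environment $\mc F$. Let $\mc K$ be the space of $B_0$, and write the state after encoding $m$ as
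\[
\ket{\psi_m}=\sum_{a,f}\ket a\otimes\ket f\otimes X_{m,a}\ket f .
\]
Its marginal on $B_0$ does not depend on $m$, which is \eqref{eq:marginal}. The support of the receiver's state is spanned by the vectors $\sum_aK_i\ket a\otimes X_{m,a}\ket f$. Orthogonality of these supports is exactly \eqref{eq:orth}.

Conversely, scale an $S_\Phi$-code so that $\Tr\omega=1$. The vectors $\ket{\psi_m}$ then purify $\omega$, so the sender can obtain each of them from one minimal purification by an isometry. If the code is flat, that purification is maximally entangled.
\end{proof}

\subsection{Complexity theory}

A promise problem is in \textsf{RE} if some algorithm halts on all its yes instances and on none of its no instances. It is \textsf{RE}-complete if, in addition, the halting problem reduces to it by a computable map.

We consider two-player games $\mc G$ with a common question set $Q$ and answer set $[\ell]$. A \emph{losing pair} is an ordered pair $((q,a),(q',a'))$ such that the questions $(q,q')$ are asked with positive probability and the answers $(a,a')$ to them are rejected. The \emph{value} of $\mc G$ is the supremum of the winning probability over finite-dimensional quantum strategies.

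\begin{theorem}[\cite{JNV+21}]\label{thm:MIP}
There is a computable map from Turing machines to games with the following properties.
\begin{enumerate}
\item If the machine halts, there are projective measurements $\{P_{(q,a)}\}_{a\in[\ell]}$, $q\in Q$, on a nonzero finite-dimensional space, with $P_vP_w=0$ for every losing pair $(v,w)$.
\item If the machine does not halt, the game has value at most $1/2$.
\end{enumerate}
\end{theorem}

The first item is the usual algebraic form of a perfect synchronous strategy; see \cite{PSS+16} and \cite[Section~2.3]{BMZ26}.

\subsection{Matrix inequalities}

We use the following standard facts, for which we refer to \cite{Bha97,PS70}.
\begin{itemize}
\item If $0\le A\le B$, then $\sqrt A\le\sqrt B$.
\item If $A,B\geq0$, then $\Tr\sqrt{A+B}\le\Tr\sqrt A+\Tr\sqrt B$ (Rotfel'd), and $\norm{\sqrt A-\sqrt B}_2^2\le\norm{A-B}_1$ (Powers--St{\o}rmer).
\item If $p,q,r>0$ and $1/r=1/p+1/q$, then $\norm{AB}_r\le\norm A_p\norm B_q$ (H\"older).
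\item The eigenvalues of any square matrix $T$, counted with algebraic multiplicity, satisfy $\sum_i|\lambda_i|\le\norm T_1$ (Weyl).
\end{itemize}
We also use that every positive operator $R$ on $\C^b\otimes\mc K$ satisfies
\begin{equation}\label{eq:dominate}
R\le b\,I_b\otimes\Tr_{\C^b}R .
\end{equation}
Indeed, the right side is the sum of the conjugates of $R$ by the $b^2$ generalised Pauli operators, one of which is the identity.

For a Hermitian operator $x$ with positive part $x_+$, define
\[
\nu(x)=\Tr\sqrt{x_+}\,.
\]
This functional is additive over direct sums. It satisfies $\nu(cx)=\sqrt c\,\nu(x)$ for $c\geq0$, and $\nu(YY^\dagger)=\nu(Y^\dagger Y)$. By the min-max principle it is monotone, and $\nu(\Pi x_+\Pi)\le\nu(x)$ for every projection $\Pi$. Since $x+y\le x_++y_+$, Rotfel'd's inequality gives
\begin{equation}\label{eq:subadd}
\nu(x+y)\le\nu(x)+\nu(y).
\end{equation}

\section{A converse bound for every block length}\label{sec:converse}

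In this section we introduce our operator systems and bound the size of their codes.

\begin{definition}[Checked operator system]\label{def:checked}
A \emph{pattern} consists of a finite set $\mc V$, a partition $\mc V=\mc V_0\sqcup\dots\sqcup\mc V_r$ into nonempty \emph{blocks}, and a finite set $\mc R$ of Hermitian contractions in the algebra
\[
\mc B=\spn\{\ketbra v{v'}:v,v'\text{ lie in the same block}\}.
\]
We call the elements of $\mc R$ \emph{relations} and put $d=|\mc V|$. For $k\in\N$, the \emph{checked operator system} of the pattern is
\[
S_k=\Delta_k\otimes\mc B+M_k\otimes\spn\mc R\ \subseteq\ M_k\otimes M_d .
\]
A \emph{projective solution} is a family of projections $(P_v)_{v\in\mc V}$ on a nonzero space such that $\sum_{v\in\mc V_e}P_v=I$ for every $e$ and $\sum_vs_{vv}P_v=0$ for every $s\in\mc R$.
\end{definition}

We first show that a projective solution gives a code.

\begin{lemma}\label{lem:achieve}
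If the pattern has a projective solution, then there is a flat $S_k$-code of size $k(r+1)$.
\end{lemma}

\begin{proof}
Let the projections act on $\mc F$, and put $\mc K=\C^{r+1}\otimes\mc F$. Index the messages by $(\kappa,h)\in[k]\times\mathbb Z_{r+1}$. For $\mu\in[k]$ and $v\in\mc V_e$, define
\[
X_{(\kappa,h),(\mu,v)}=\delta_{\kappa\mu}\,\ket{h+e}\otimes P_v .
\]
Then \eqref{eq:marginal} holds with $\omega=I$. Projections in the same block are mutually orthogonal. Hence, for $z\in M_k$ and $s\in\mc B$, the left side of \eqref{eq:orth} for the operator $z\otimes s$ and the messages $(\kappa,h),(\kappa',h')$ equals
\[
z_{\kappa\kappa'}\,\delta_{hh'}\sum_vs_{vv}P_v .
\]
This vanishes if $s\in\mc R$. It also vanishes if $z$ is diagonal and the messages differ.
\end{proof}

The following lemma is the core of the converse. Its first two hypotheses alone would give the conclusion with $K$ in place of $K^{3/4}$.

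\begin{lemma}\label{lem:packing}
Let $\Omega\geq0$ be an operator on $\mc H$ and let $s$ be a Hermitian contraction on $\mc H$. Suppose that operators $Y_{m\kappa}:\mc F\to\mc H$, for $m\in[N]$ and $\kappa\in[K]$, satisfy
\begin{enumerate}
\item[(a)] $\sum_\kappa Y_{m\kappa}Y_{m\kappa}^\dagger\le\Omega$ for all $m$;
\item[(b)] $Y_{m\kappa}^\dagger Y_{m'\kappa}=0$ for all $m\neq m'$ and all $\kappa$;
\item[(c)] $Y_{m\kappa}^\dagger sY_{m'\kappa'}=0$ for all $m\neq m'$ and all $\kappa,\kappa'$.
\end{enumerate}
Then
\[
\sum_{m,\kappa}\nu\big(Y_{m\kappa}^\dagger sY_{m\kappa}\big)\le K^{3/4}\Tr\sqrt\Omega .
\]
\end{lemma}

\begin{proof}
By adding a small multiple of $I$ to $\Omega$, we may assume that $\Sigma=\sqrt\Omega$ is invertible. Take polar decompositions $Y_{m\kappa}=U_{m\kappa}|Y_{m\kappa}|$, and set
\[
Z_{m\kappa}=U_{m\kappa}|Y_{m\kappa}|^{1/2},\qquad
A_{m\kappa}=Z_{m\kappa}Z_{m\kappa}^\dagger=(Y_{m\kappa}Y_{m\kappa}^\dagger)^{1/2},\qquad
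A_m=\sum_\kappa A_{m\kappa}.
\]
The operators $Y_{m\kappa}$, $Z_{m\kappa}$ and $A_{m\kappa}$ have the same range. Let $\Pi_{m\kappa}$ project onto it. By (a) we have $A_{m\kappa}\le\Sigma$, and by (b) we have $\sum_m\Pi_{m\kappa}\le I$. Therefore
\begin{equation}\label{eq:volume}
\sum_{m,\kappa}\Tr A_{m\kappa}\le\sum_{m,\kappa}\Tr(\Pi_{m\kappa}\Sigma)\le K\Tr\Sigma .
\end{equation}

\emph{Step 1: a second-moment bound.} We claim that
\begin{equation}\label{eq:second}
\sum_m\norm{\Sigma^{-1/4}A_m\Sigma^{-1/4}}_2^2\le K\Tr\Sigma .
\end{equation}
Fix $m$, and work in an eigenbasis of $\Sigma$ with eigenvalues $\lambda_i$. We have
\[
(\lambda_i\lambda_j)^{-1/2}\le\tfrac12\big(\lambda_i^{-2}\lambda_j+\lambda_j^{-2}\lambda_i\big).
\]
Since $A_m$ is Hermitian, it follows that
\[
\norm{\Sigma^{-1/4}A_m\Sigma^{-1/4}}_2\le\norm{\Sigma^{-1}A_m\Sigma^{1/2}}_2 .
\]
Form the block rows $\mathbf A=[A_{m1}\cdots A_{mK}]$ and $\mathbf P=[\Pi_{m1}\cdots\Pi_{mK}]$, so that $A_m=\mathbf A\mathbf P^\dagger$. Hypothesis (a) says that $\mathbf A\mathbf A^\dagger\le\Sigma^2$, so $\Sigma^{-1}\mathbf A$ is a contraction. Hence
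\[
\norm{\Sigma^{-1}A_m\Sigma^{1/2}}_2^2\le\norm{\mathbf P^\dagger\Sigma^{1/2}}_2^2=\sum_\kappa\Tr(\Pi_{m\kappa}\Sigma).
\]
Summing over $m$ and using \eqref{eq:volume} proves \eqref{eq:second}.

\emph{Step 2: signed sums.} Put $\tau=\sum_{m,\kappa}\norm{Z_{m\kappa}^\dagger sZ_{m\kappa}}_1$. We claim that
\begin{equation}\label{eq:tau}
\tau\le\sqrt K\,\Tr\Sigma .
\end{equation}
Choose unitaries $u_{m\kappa}$ on $\mc F$ with $\Tr(u_{m\kappa}Z_{m\kappa}^\dagger sZ_{m\kappa})=\norm{Z_{m\kappa}^\dagger sZ_{m\kappa}}_1$, and define
\[
W_m=\sum_\kappa Z_{m\kappa}u_{m\kappa}Z_{m\kappa}^\dagger,\qquad T_m=W_ms .
\]
Then $\tau=\sum_m\Tr T_m$. By (c), we have $T_mT_{m'}=0$ whenever $m\neq m'$. For all signs $\epsilon_m\in\{\pm1\}$ and all $z\in\C$, this gives
\[
I-z\sum_m\epsilon_mT_m=\prod_m(I-z\epsilon_mT_m).
\]
Taking determinants, we see that the nonzero eigenvalues of $\sum_m\epsilon_mT_m$ are those of the operators $\epsilon_mT_m$ taken together, with multiplicity. The sum of their absolute values is at least $\tau$. Weyl's inequality, followed by H\"older's with exponents $4,2,4$, yields
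\[
\tau\le\Big\lVert\sum_m\epsilon_mW_m\Big\rVert_1\le(\Tr\Sigma)^{1/2}\,\Big\lVert\sum_m\epsilon_m\Sigma^{-1/4}W_m\Sigma^{-1/4}\Big\rVert_2 .
\]
Squaring and averaging over independent uniform signs, we obtain
\begin{equation}\label{eq:signs}
\tau^2\le\Tr\Sigma\cdot\sum_m\norm{\Sigma^{-1/4}W_m\Sigma^{-1/4}}_2^2 .
\end{equation}
For fixed $m$, let $R=\Sigma^{-1/4}[Z_{m1}\cdots Z_{mK}]$ and $u=\bigoplus_\kappa u_{m\kappa}$. Then
\[
\norm{\Sigma^{-1/4}W_m\Sigma^{-1/4}}_2=\norm{RuR^\dagger}_2\le\norm R_4^2=\norm{RR^\dagger}_2=\norm{\Sigma^{-1/4}A_m\Sigma^{-1/4}}_2 .
\]
Thus \eqref{eq:tau} follows from \eqref{eq:second} and \eqref{eq:signs}.

\emph{Step 3: conclusion.} Omitting the indices, we have $Y^\dagger sY=|Y|^{1/2}(Z^\dagger sZ)|Y|^{1/2}$. H\"older's inequality with exponents $2,1,2$ gives
\[
\nu(Y^\dagger sY)\le\norm{Y^\dagger sY}_{1/2}^{1/2}\le(\Tr A)^{1/2}\,\norm{Z^\dagger sZ}_1^{1/2}.
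\]
By Cauchy--Schwarz, \eqref{eq:volume} and \eqref{eq:tau}, the sum over $m$ and $\kappa$ is at most
\[
(K\Tr\Sigma)^{1/2}(\sqrt K\Tr\Sigma)^{1/2}=K^{3/4}\Tr\Sigma .\qedhere
\]
\end{proof}

To state the converse, fix a pattern and let $x=\sum_{v,v'}\ketbra v{v'}\otimes x_{vv'}$ be a Hermitian operator on $\C^{\mc V}\otimes\mc W$, where $\mc W$ is any auxiliary space. For a block index $e$ and a relation $s$, define
\[
x[e]=\sum_{v,v'\in\mc V_e}\ketbra v{v'}\otimes x_{vv'},\qquad
x\langle s\rangle=\sum_{v,v'}s_{vv'}\,x_{vv'} .
\]
Both operations are linear maps on the first tensor factor, and both preserve Hermiticity.

\begin{theorem}\label{thm:converse}
Suppose that the numbers $\theta_0,\dots,\theta_r,L\geq0$ satisfy
\begin{equation}\label{eq:hyp}
\sum_{e=0}^r\nu(x[e])\le\sum_{e=0}^r\theta_e\,\nu(x[e])+L\sum_{s\in\mc R}\nu(x\langle s\rangle)
\end{equation}
for every finite-dimensional $\mc W$ and every Hermitian $x$ on $\C^{\mc V}\otimes\mc W$. Then, for all $k,n\in\N$,
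\[
\ta(S_k^{\otimes n})\le\Big(k\sum_{e=0}^r\theta_e+L\,|\mc R|\,d^{3/2}k^{3/4}\Big)^n .
\]
\end{theorem}

\begin{proof}
Consider an $S_k^{\otimes n}$-code of size $N$, with operators $X_{m,\kappa,v}:\mc F\to\mc K$ indexed by $\kappa\in[k]^n$ and $v\in\mc V^n$. Define positive operators on $(\C^{\mc V})^{\otimes n}\otimes\mc F$ by
\[
\sigma_{m\kappa}=\sum_{v,v'\in\mc V^n}\ketbra v{v'}\otimes X_{m,\kappa,v}^\dagger X_{m,\kappa,v'} .
\]
For $J\subseteq[n]$, $\mathbf e\in\{0,\dots,r\}^{J^c}$ and $\mathbf s\in\mc R^J$, let $\sigma_{m\kappa}[\mathbf e]\langle\mathbf s\rangle$ be obtained by applying $[e_i]$ at each coordinate $i\notin J$ and $\langle s_i\rangle$ at each coordinate $i\in J$. Write $\mc V_{\mathbf e}=\prod_{i\notin J}\mc V_{e_i}$.

When $J=\emptyset$, the operator $\sigma_{m\kappa}[\mathbf e]$ has the same nonzero eigenvalues as $\sum_{v\in\mc V_{\mathbf e}}X_{m,\kappa,v}X_{m,\kappa,v}^\dagger$. The sum of the latter operators over $\kappa$ and $\mathbf e$ is $\omega$. Subadditivity therefore gives
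\[
N\Tr\sqrt\omega\le\sum_{m,\kappa}\ \sum_{\mathbf e\in\{0,\dots,r\}^n}\nu(\sigma_{m\kappa}[\mathbf e]).
\]
Now apply \eqref{eq:hyp} to each coordinate in turn, with all the other tensor factors forming $\mc W$. This is allowed because maps on different coordinates commute and every intermediate operator is Hermitian. We obtain
\begin{equation}\label{eq:expanded}
N\Tr\sqrt\omega\le\sum_{J\subseteq[n]}\ \sum_{\mathbf e,\mathbf s}L^{|J|}\Big(\prod_{i\notin J}\theta_{e_i}\Big)\sum_{m,\kappa}\nu\big(\sigma_{m\kappa}[\mathbf e]\langle\mathbf s\rangle\big).
\end{equation}

Fix $J$, $\mathbf e$, $\mathbf s$, and the coordinates of $\kappa$ outside $J$. For $\kappa_J\in[k]^J$, define
\[
Y_{m\kappa_J}=\sum_{u\in\mc V^J}\ \sum_{w\in\mc V_{\mathbf e}}\ketbra uw\otimes X_{m,\kappa,(u,w)} .
\]
This operator maps $\C^{\mc V_{\mathbf e}}\otimes\mc F$ to $(\C^{\mc V})^{\otimes J}\otimes\mc K$. With $s=\big(\bigotimes_{i\in J}s_i\big)\otimes I_{\mc K}$, we have
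\[
\sigma_{m\kappa}[\mathbf e]\langle\mathbf s\rangle=Y_{m\kappa_J}^\dagger sY_{m\kappa_J}.
\]

We check the hypotheses of Lemma~\ref{lem:packing} with $K=k^{|J|}$ and $\Omega=d^{|J|}I\otimes\omega$. By \eqref{eq:marginal}, the partial trace of $\sum_{\kappa_J}Y_{m\kappa_J}Y_{m\kappa_J}^\dagger$ over $(\C^{\mc V})^{\otimes J}$ is at most $\omega$. Hence (a) follows from \eqref{eq:dominate}. For (b) and (c), consider the $(w,w')$ block of the product in question. It is the left side of \eqref{eq:orth} for a tensor product of $n$ operators. At a coordinate $i\notin J$, the factor is $\ketbra{\kappa_i}{\kappa_i}\otimes\ketbra{w_i}{w_i'}$. At a coordinate $i\in J$, it is $\ketbra{\kappa_i}{\kappa_i}\otimes I$ in case (b) and $\ketbra{\kappa_i}{\kappa_i'}\otimes s_i$ in case (c). All these factors lie in $S_k$, so the block vanishes.

Since $\Tr\sqrt\Omega=d^{3|J|/2}\Tr\sqrt\omega$, the lemma and a sum over the remaining coordinates of $\kappa$ give
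\[
\sum_{m,\kappa}\nu\big(\sigma_{m\kappa}[\mathbf e]\langle\mathbf s\rangle\big)\le k^{n-|J|}\big(d^{3/2}k^{3/4}\big)^{|J|}\Tr\sqrt\omega .
\]
Substitute this into \eqref{eq:expanded}, divide by $\Tr\sqrt\omega$, and apply the binomial theorem.
\end{proof}

The choice $\theta_e=1$ and $L=0$ always satisfies \eqref{eq:hyp}. It shows that the codes of Lemma~\ref{lem:achieve} are optimal.

\begin{corollary}\label{cor:trivial}
For every pattern, $\ta(S_k^{\otimes n})\le(k(r+1))^n$.
\end{corollary}

\section{Games of low value give a strict trace inequality}\label{sec:games}

We now associate a pattern with a game. When the game has low value, we show that \eqref{eq:hyp} holds with $\sum_e\theta_e<r+1$.

\begin{definition}[Pattern of a game]\label{def:game-pattern}
The pattern of $\mc G$ has the following blocks:
\begin{itemize}
\item the block $\mc V_0=\{0\}$;
\item a block $\{(q,a):a\in[\ell]\}$ for each question $q$;
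\item a block $\{(\lambda,1),(\lambda,2),(\lambda,3)\}$ for each losing pair $\lambda$.
\end{itemize}
Number the blocks of the last two kinds from $1$ to $r$. The set $\mc R$ consists of the following matrices and their negatives:
\begin{enumerate}
\item[(R1)] $\ketbra00-\sum_{v\in\mc V_e}\ketbra vv$, for each $e\in[r]$;
\item[(R2)] $\ketbra{\lambda,1}{\lambda,1}-\ketbra vv$ and $\ketbra{\lambda,2}{\lambda,2}-\ketbra ww$, for each losing pair $\lambda=(v,w)$;
\item[(R3)] $\ketbra v{v'}+\ketbra{v'}v$ and $i\ketbra v{v'}-i\ketbra{v'}v$, for distinct $v,v'$ in the same block.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:solution}
If $\mc G$ has measurements as in the first item of Theorem~\ref{thm:MIP}, then its pattern has a projective solution.
\end{lemma}

\begin{proof}
Keep the projections $P_{(q,a)}$ and put $P_0=I$. For a losing pair $\lambda=(v,w)$, assign $P_v$, $P_w$ and $I-P_v-P_w$ to the three elements of its block. The last operator is a projection because $P_vP_w=0$. The conditions for (R1) and (R2) hold by construction, and the matrices in (R3) have zero diagonal.
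\end{proof}

For the other direction we need a stable form of the equality case in \eqref{eq:subadd}.

\begin{lemma}\label{lem:stability}
Let $\Sigma$ be a positive definite density operator and let $0<\eta\le1$. Suppose that finitely many operators $\rho_j\geq0$ satisfy
\[
\Sigma^2\le\sum_j\rho_j^2,\qquad\sum_j\Tr\rho_j\le1+\eta .
\]
Then there are operators $C_j$ with $\sum_jC_j^\dagger C_j=I$ such that
\begin{enumerate}
\item[(i)] $\norm{C_j\Sigma-\rho_j}_1\le\eta$ for all $j$;
\item[(ii)] $\Tr(C_j\rho_{j'}C_j^\dagger)\le2\eta$ for all $j\neq j'$.
\end{enumerate}
Moreover, $\sum_j\rho_j$ is invertible and
\begin{enumerate}
\item[(iii)] $\norm{\sum_j\rho_j-\Sigma}_1\le3\sqrt\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G=(\sum_j\rho_j^2)^{1/2}$. Then $G\geq\Sigma$, so the $\rho_j$ have no common kernel and their sum is invertible. By subadditivity,
\[
1\le\Tr G\le\sum_j\Tr\rho_j\le1+\eta .
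\]
In particular, $\norm{G-\Sigma}_1\le\eta$. Put $C_j=\rho_jG^{-1}$. Then
\[
\sum_jC_j^\dagger C_j=I,\qquad C_jG=\rho_j,\qquad\sum_jC_j^\dagger\rho_j=G .
\]
Each $C_j$ is a contraction, and (i) follows.

Expanding $\norm{(C_j-I)\sqrt{\rho_j}}_2^2\geq0$ and summing gives
\[
\sum_j\Tr(C_j\rho_jC_j^\dagger)\geq2\Tr G-\sum_j\Tr\rho_j .
\]
The sum of $\Tr(C_j\rho_{j'}C_j^\dagger)$ over all $j,j'$ is $\sum_j\Tr\rho_j$. The terms with $j\neq j'$ therefore add up to at most $2\sum_j\Tr\rho_j-2\Tr G\le2\eta$, which proves (ii).

Since $C_j^\dagger$ is a contraction, we also have
\[
\sum_j\norm{(C_j^\dagger-I)\sqrt{\rho_j}}_2^2\le2\sum_j\Tr\rho_j-2\Tr G\le2\eta .
\]
By H\"older and Cauchy--Schwarz,
\[
\Big\lVert G-\sum_j\rho_j\Big\rVert_1\le\sum_j\norm{(C_j^\dagger-I)\sqrt{\rho_j}}_2\norm{\sqrt{\rho_j}}_2\le\sqrt{2\eta(1+\eta)}\le2\sqrt\eta .
\]
Together with $\norm{G-\Sigma}_1\le\eta$, this proves (iii).
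\end{proof}

For the rest of the section, fix the pattern of $\mc G$ and set
\begin{equation}\label{eq:gamma}
\eta=(40\ell^2)^{-4},\qquad\gamma=\eta/2 .
\end{equation}
Given a Hermitian $x$ on $\C^{\mc V}\otimes\mc W$, abbreviate
\[
x_v=x_{vv},\qquad b_e=\sum_{v\in\mc V_e}\nu(x_v),\qquad p=\sum_{s\in\mc R}\nu(x\langle s\rangle).
\]
The relations (R1) and subadditivity give
\begin{equation}\label{eq:weak}
\nu(x_0)\le b_e+p\qquad\text{for all }e\in[r].
\end{equation}
The next lemma extracts a strategy when all these inequalities are nearly tight and $p$ is small.

\begin{lemma}\label{lem:rounding}
Suppose that $\nu(x_0)=1$, that $p\le\gamma$, and that $b_e\le1+\gamma$ for every $e\in[r]$. Then $\mc G$ has value greater than $1/2$.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the support of $(x_0)_+$. For any Hermitian $y$ on $\mc W$, define $\rho(y)=(\Pi y_+\Pi)^{1/2}$, viewed as an operator on the range of $\Pi$. Then $\Tr\rho(y)\le\nu(y)$, and $\Sigma=\rho(x_0)$ is a positive definite density operator. If $x_0=\sum_jy_j$, then $\Sigma^2\le\sum_j\rho(y_j)^2$. Hence Lemma~\ref{lem:stability} applies to every such decomposition with $\sum_j\nu(y_j)\le1+\eta$. We write $\rho_v=\rho(x_v)$ and use two kinds of decomposition.

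For a question $q$, define $y_q$ by
\[
x_0=\sum_ax_{(q,a)}+y_q .
\]
By (R1), $\nu(y_q)\le p\le\gamma$. The lemma therefore applies to the operators $\rho_{(q,a)}$ together with $\rho_{(q,*)}=\rho(y_q)$. Denote the resulting operators by $C_{(q,a)}$, for $a\in[\ell]\cup\{*\}$.

For a losing pair $\lambda=(v,w)$ with block $\mc V_e$, define $y_\lambda$ by $x_0=x_v+x_w+y_\lambda$. Then
\begin{align*}
\nu(x_v)&\le\nu(x_{(\lambda,1)})+\nu(x_v-x_{(\lambda,1)}),\\
\nu(x_w)&\le\nu(x_{(\lambda,2)})+\nu(x_w-x_{(\lambda,2)}),\\
\nu(y_\lambda)&\le\nu(x_{(\lambda,3)})+\nu(x_{(\lambda,1)}-x_v)+\nu(x_{(\lambda,2)}-x_w)+\nu\Big(x_0-\sum_{j=1}^3x_{(\lambda,j)}\Big).
\end{align*}
The five differences come from distinct elements of $\mc R$, so the three right sides add up to at most $b_e+p\le1+\eta$. Apply Lemma~\ref{lem:stability}, and let $E_\lambda$ be the contraction attached to the first summand. It satisfies
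\begin{equation}\label{eq:pair}
\norm{E_\lambda\Sigma-\rho_v}_1\le\eta,\qquad\Tr(E_\lambda\rho_wE_\lambda^\dagger)\le2\eta .
\end{equation}

We now define the strategy. Put $\Sigma_q=\sum_{a\in[\ell]\cup\{*\}}\rho_{(q,a)}$ and
\[
A_{(q,a)}=\Sigma_q^{-1/2}\rho_{(q,a)}\Sigma_q^{-1/2},\qquad B_{(q,a)}=C_{(q,a)}^\dagger C_{(q,a)} .
\]
For each $q$, these are POVMs with outcomes in $[\ell]\cup\{*\}$. The players share the state $\sum_i\ket i\otimes\sqrt\Sigma\ket i$. Alice measures with the transposes of the $A_{(q,a)}$, and Bob measures with the $B_{(q,a)}$. A player who obtains $*$ gives an arbitrary answer. Given the questions, the outcomes $v$ and $w$ occur with probability $\Tr(\sqrt\Sigma A_v\sqrt\Sigma\,B_w)$.

For $v=(q,a)$, we have $\rho_v=\sqrt{\Sigma_q}A_v\sqrt{\Sigma_q}$. Part (iii) of Lemma~\ref{lem:stability} and the Powers--St{\o}rmer inequality give
\begin{equation}\label{eq:steer}
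\norm{\sqrt\Sigma A_v\sqrt\Sigma-\rho_v}_1\le(1+\sqrt2)\,\big\lVert\sqrt\Sigma-\sqrt{\Sigma_q}\big\rVert_2\le5\eta^{1/4}.
\end{equation}
Thus Alice obtains $*$ with probability at most $\gamma+5\eta^{1/4}\le6\eta^{1/4}$. By part (i), Bob obtains $*$ on question $q$ with probability at most $\norm{C_{(q,*)}\Sigma}_1\le\eta+\gamma\le2\eta^{1/4}$.

Finally, let $\lambda=(v,w)$ be a losing pair. Part (i) and \eqref{eq:pair} give
\[
\Tr(\rho_vB_w)\le\norm{C_w\rho_v}_1\le\eta+\norm{C_w\Sigma E_\lambda^\dagger}_1\le2\eta+\norm{\rho_wE_\lambda^\dagger}_1,
\]
and
\[
\norm{\rho_wE_\lambda^\dagger}_1\le\norm{\sqrt{\rho_w}}_2\norm{\sqrt{\rho_w}E_\lambda^\dagger}_2\le2\sqrt\eta .
\]
By \eqref{eq:steer}, this pair of outcomes has probability at most $9\eta^{1/4}$. Each pair of questions has at most $\ell^2$ losing pairs of answers. The strategy therefore loses with probability at most $(8+9\ell^2)\eta^{1/4}\le17/40<1/2$.
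\end{proof}

\begin{theorem}\label{thm:ineq}
If $\mc G$ has value at most $1/2$, then its pattern satisfies \eqref{eq:hyp} with
\[
\theta_0=0,\qquad\theta_1=\dots=\theta_r=1+\frac1{r+\gamma},\qquad L=3 .
\]
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:strong}
(r+\gamma)\,\nu(x_0)\le\sum_{e=1}^rb_e+(r+1)p .
\end{equation}
This is clear if $\nu(x_0)=0$. Otherwise, rescale $x$ so that $\nu(x_0)=1$. By Lemma~\ref{lem:rounding}, either $p>\gamma$ or some $b_e$ exceeds $1+\gamma$. In the first case, add $\gamma<p$ to the sum of the $r$ inequalities \eqref{eq:weak}. In the second, add $1+\gamma<b_e$ to the inequalities \eqref{eq:weak} for the other blocks. Either way we obtain \eqref{eq:strong}.

Next we compare $b_e$ with $\nu(x[e])$. Let $v\neq v'$ lie in $\mc V_e$, and let $s,s'$ be the two matrices listed for them in (R3). With bars denoting entrywise conjugation,
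\[
\ketbra v{v'}\otimes x_{vv'}+\ketbra{v'}v\otimes x_{v'v}=\tfrac12\,\bar s\otimes x\langle s\rangle+\tfrac12\,\bar s'\otimes x\langle s'\rangle .
\]
The nonzero eigenvalues of $\bar s$ are $1$ and $-1$, so
\[
\nu\big(-\tfrac12\bar s\otimes x\langle s\rangle\big)\le\nu(x\langle s\rangle)+\nu(x\langle-s\rangle),
\]
and likewise for $s'$. Subtracting all these off-diagonal terms from $x[e]$ leaves $\bigoplus_{v\in\mc V_e}x_v$. Each element of $\mc R$ is used at most once in this process, so subadditivity gives
\[
\sum_{e=1}^rb_e\le\sum_{e=1}^r\nu(x[e])+p .
\]
Combining this with \eqref{eq:strong} and $(r+2)/(r+\gamma)\le3$, we find
\[
\nu(x[0])=\nu(x_0)\le\frac1{r+\gamma}\sum_{e=1}^r\nu(x[e])+3p .
\]
Adding $\sum_{e=1}^r\nu(x[e])$ to both sides proves the theorem.
\end{proof}

\section{The entanglement-assisted zero-error capacity is uncomputable}\label{sec:main}

It remains to turn operator systems into channels. The following proposition shows that measurement channels suffice.

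\begin{proposition}\label{prop:measurement}
Let $S\subseteq M_b$ be an operator system given by a rational spanning set, and let $g$ be the least power of two with $g\geq4b$. One can compute a rational measurement channel $\Phi$ with input $\C^b\otimes\C^g$ such that
\begin{enumerate}
\item $\ta(S_\Phi^{\otimes n})\le\ta(S^{\otimes n})$ for all $n$;
\item every flat $S$-code gives a flat $S_\Phi$-code of the same size.
\end{enumerate}
\end{proposition}

\begin{proof}
We construct $\Phi$ so that
\begin{equation}\label{eq:sandwich}
S\otimes M_g\ \subseteq\ S_\Phi\ \subseteq\ \{z\in M_b\otimes M_g:\Tr_{\C^g}z\in S\}.
\end{equation}
Both claims follow from these inclusions. Given an $S_\Phi^{\otimes n}$-code $X_{m,(a,y)}$, with $a\in[b]^n$ and $y\in[g]^n$, the operators $\sum_yX_{m,(a,y)}\otimes\bra y$ form an $S^{\otimes n}$-code by the first inclusion. Given a flat $S$-code $X_{m,a}$, the operators $X_{m,a}\otimes\ket y$ form a flat $S_\Phi$-code by the second.

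Choose a rational Hermitian basis $h_1,\dots,h_l$ of $S$. For a sufficiently small rational $\epsilon>0$, the $2l$ matrices $(I\pm\epsilon h_j)/(2l)$ are positive definite, span $S$, and sum to $I$. Call them $s_1,\dots,s_{2l}$. An $LDL^\dagger$ factorisation and the four-square theorem give rational $b\times g$ matrices $F_j$ with $s_j=F_jF_j^\dagger$. Put
\[
\ket{F_j}=\sum_{a,y}(F_j)_{ay}\ket a\otimes\ket y,\qquad\text{so that}\qquad\Tr_{\C^g}\ketbra{F_j}{F_j}=s_j .
\]

View $\C^g$ as a register of qubits. Let $\mc C$ be the group generated by the CNOT gates and the one-qubit gates
\[
\begin{pmatrix}1&0\\0&i\end{pmatrix},\qquad\frac{1+i}2\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
\]
This is a finite group of rational unitaries, and modulo phases it is the Clifford group. Its conjugation action on traceless matrices is irreducible. Indeed, the nonidentity Pauli matrices span inequivalent characters of the Pauli group, and $\mc C$ permutes them transitively up to phase. It follows that the rank-one operators
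\[
\frac g{|\mc C|}(I\otimes U)\ketbra{F_j}{F_j}(I\otimes U^\dagger),\qquad j\in[2l],\ U\in\mc C,
\]
sum over $U$ to $s_j\otimes I$. They therefore form a rational POVM. Let $\Phi$ be its measurement channel. Since the POVM elements have rank one, $S_\Phi$ is their span. This proves the second inclusion in \eqref{eq:sandwich}, and shows that $S\otimes I\subseteq S_\Phi$.

Under conjugation by $\mc C$, the space $M_g$ is the sum of two inequivalent irreducible representations. By Burnside's theorem, the span of the conjugation maps contains the map $z\mapsto\Tr(zu)\,u'$ for all traceless $u,u'\in M_g$. Applying this map to the second factor of $\ketbra{F_1}{F_1}$ gives
\[
F_1u^{T}F_1^\dagger\otimes u'\in S_\Phi .
\]
The matrix $F_1$ has rank $b<g$. Thus every element of $M_b$ has the form $F_1u^TF_1^\dagger$, and $u^T$ can be made traceless by adding an operator supported on $\ker F_1$. Hence $S_\Phi$ contains $M_b\otimes u'$ for every traceless $u'$. This proves the first inclusion.
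\end{proof}

Call $f:\N\to\N$ a \emph{gap function} if it is computable and $f(D)/\log D\to0$ as $D\to\infty$. Constant functions are examples. Below, $D$ always denotes the input dimension of $\Phi$.

\begin{theorem}\label{thm:main}
Let $f$ be a gap function. There is a computable map from Turing machines to pairs $(\Phi,t)$, where $\Phi$ is a rational measurement channel and $t\in\N$, such that
\begin{enumerate}
\item if the machine halts, then $C^{(1)}_{0,\ME}(\Phi)=C_{0,E}(\Phi)=\log t$;
\item if the machine does not halt, then $C_{0,E}(\Phi)\le\log t-f(D)$.
\end{enumerate}
The map is computable uniformly in a program for $f$.
\end{theorem}

\begin{proof}
Compute the game of Theorem~\ref{thm:MIP}, its pattern, and the number $\gamma$ in \eqref{eq:gamma}. Put
\[
\delta=\frac\gamma{2(r+\gamma)},\qquad k=\Big\lceil\big(3|\mc R|d^2/\delta\big)^4\Big\rceil .
\]
For $u\in\N$, let $\Phi_u$ be the channel that Proposition~\ref{prop:measurement} assigns to $S_k^{\otimes u}$. Its input dimension $D_u$ lies between $(kd)^{2u}$ and $8(kd)^{2u}$, so $f(D_u)=o(u)$. We can therefore find, by search, an integer $u$ with
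\begin{equation}\label{eq:amplify}
\Big(1-\frac\delta{r+1}\Big)^u\le2^{-f(D_u)} .
\end{equation}
Output $\Phi=\Phi_u$ and $t=(k(r+1))^u$.

Suppose that the machine halts. Lemmas~\ref{lem:solution} and~\ref{lem:achieve} give a flat $S_k$-code of size $k(r+1)$. Its $u$-th tensor power and Proposition~\ref{prop:measurement} give a flat $S_\Phi$-code of size $t$, so $C^{(1)}_{0,\ME}(\Phi)\geq\log t$. Proposition~\ref{prop:measurement} and Corollary~\ref{cor:trivial} give $C_{0,E}(\Phi)\le\log t$.

Suppose that the machine does not halt. The weights in Theorem~\ref{thm:ineq} satisfy
\[
\sum_e\theta_e=r+\frac r{r+\gamma}=r+1-2\delta ,
\]
and our choice of $k$ ensures that $3|\mc R|d^{3/2}k^{3/4}\le\delta k$. Proposition~\ref{prop:measurement}, Theorem~\ref{thm:converse} and \eqref{eq:amplify} now give, for every $n$,
\[
\ta(S_\Phi^{\otimes n})\le\ta(S_k^{\otimes un})\le\big(k(r+1-\delta)\big)^{un}\le\big(2^{-f(D)}\,t\big)^n .
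\]
By Lemma~\ref{lem:codes}, $C_{0,E}(\Phi)\le\log t-f(D)$.
\end{proof}

\begin{corollary}\label{cor:RE}
Let $f$ be a gap function. The promise problem
\begin{quote}
Given a rational measurement channel $\Phi$ and $t\in\N$, is $C_{0,E}(\Phi)\geq\log t$ or $C_{0,E}(\Phi)\le\log t-f(D)$?
\end{quote}
is \textsf{RE}-complete. None of $C_{0,E}$, $C_{0,\ME}$ and $Q_{0,E}$ can be approximated by an algorithm to within $f(D)$ on all rational measurement channels.
\end{corollary}

\begin{proof}
Hardness is Theorem~\ref{thm:main}. For membership, fix $n$, $N$ and the dimensions of $\mc F$ and $\mc K$. The existence of an $S_\Phi^{\otimes n}$-code with these parameters and $\Tr\omega=1$ amounts to the solvability of a rational polynomial system over the reals, which is decidable. Search for such a code with $N>(2^{-f(D)}t)^n$. The search succeeds on every yes instance and on none of the no instances.

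For the second statement, apply Theorem~\ref{thm:main} with the gap function $4f+1$. Since $C^{(1)}_{0,\ME}\le C_{0,\ME}\le C_{0,E}=2Q_{0,E}$, an approximation to any of the three capacities would decide the halting problem.
\end{proof}

\begin{corollary}\label{cor:bounds}
Suppose that an algorithm, given a rational measurement channel $\Phi$ and $j\in\N$, outputs a rational number $U_j(\Phi)\geq C_{0,E}(\Phi)$. Then for every gap function $f$, there is a rational measurement channel with
\[
\inf_jU_j(\Phi)\geq C_{0,E}(\Phi)+f(D).
\]
\end{corollary}

\begin{proof}
Suppose not. For the pair $(\Phi,t)$ of Theorem~\ref{thm:main}, some $U_j(\Phi)$ would then be smaller than $\log t$ exactly when the machine does not halt. The non-halting machines would be recursively enumerable, a contradiction.
\end{proof}

\end{document}
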